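\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{\it Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\hS}{\hat{\boldsymbol{S}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cc}{\theta_c}
\newcommand{\cd}{\theta_d}
\newcommand{\cp}{\theta_p}

\begin{document}

\title{How Much Rate Can Complexity Buy? On the Rate-Distortion-Complexity Tradeoff for Block Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate-distortion-complexity (RDC) framework for semantic communication measures the complexity of a representation $U$ by its mutual information with the observation $X$, and the rate by its mutual information with the reconstruction. For scalar codes, more complexity lowers the rate. This paper asks how much rate can be saved when $n$ symbols of a memoryless source are encoded jointly, with distortion and semantic distance evaluated on the average single-letter distribution. Let $R$ be the minimum rate without a complexity constraint, and let $\cc>R$ be the complexity per symbol. For finite alphabets under a regularity condition on the optimal test channels, and for $\cc\le H(X)$, we prove that the minimum total rate is $nR+\frac{H(X)-\cc}{2(H(X)-R)}\log n+O(1)$. For a Gaussian source with squared error, Wasserstein semantic distance and $0<R<\infty$, it is $nR+\frac12\log n+O(1)$ for every fixed $\cc>R$. When $\cc$ grows with $n$, we determine the Gaussian exchange rate between complexity and rate within a factor of two. The converses hold for arbitrary stochastic encoders and decoders. They show that the logarithmic redundancy known for quantizers persists when the encoder merely discards a linear amount of information.
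\end{abstract}

\section{Introduction}

A semantic communication system aims to deliver the meaning behind a signal. It usually does so with a learned encoder, which maps a high-dimensional observation to a compact representation. A richer representation is more costly to produce, so a designer needs to know what it gives in return.

Chai, Xiao and Shi \cite{chai} formalized this question through the rate-distortion-complexity (RDC) function. For a Markov chain $S\to X\to U\to\hat S$, they minimize the rate $I(U;\hat S)$ subject to bounds on distortion, semantic distance and the complexity $I(X;U)$. Their formulas use scalar Gaussian channels and cascades of binary symmetric channels. They show a rate per symbol that falls steadily as the complexity budget grows, which suggests that bandwidth can be replaced by complexity.

Practical encoders, however, act on many symbols at once. On a block of $n$ symbols, a good vector quantizer brings both mutual informations within $O(\log n)$ of the Shannon limit, so the scalar tradeoff vanishes to first order. What remains is less clear. For a finite alphabet, an encoder that keeps the whole observation attains the Shannon limit exactly, whereas a quantizer typically exceeds it by $\frac12\log n$. Known converses bound the entropy or the description length of the reconstruction. They do not bound $I(U;\hat S)$ when the decoder is stochastic. In particular, they leave open whether a slight increase in complexity per symbol already removes the redundancy.

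We therefore ask for the exchange rate: how much complexity must be spent to save one nat of rate on a block? To our knowledge this question has not been studied. We consider memoryless sources and impose the two fidelity constraints on the average single-letter distribution. Our contributions are the following.

\begin{itemize}
\item For the Gaussian semantic source with a positive and finite Shannon limit, we determine the total rate up to an additive constant for every fixed complexity per symbol above that limit. Moving between two such budgets saves only $O(1)$ nats on the entire block. For growing budgets, each nat saved costs between $n/2$ and $n$ nats of complexity. We do not close this factor of two.
\item For finite alphabets with regular optimal test channels, including the binary source of \cite{chai} with a noisy observation, we determine the whole tradeoff up to an additive constant. The coefficient of $\log n$ falls linearly from $\frac12$ to $0$ as the complexity grows from the Shannon limit to $H(X)$.
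\item Under the same condition, if the budget bounds the number of values of $U$, then the full $\frac12\log n$ is paid at every fixed budget below $H(X)$.
\item We introduce a converse method for stochastic decoders. It uses two observations that share a representation, together with a weak-type maximal inequality.
\end{itemize}

\section{Background and Preliminaries}

Logarithms are natural. We write $[t]_+=\max\{t,0\}$ and $\log_+t=[\log t]_+$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the code, and may change from line to line.

\subsection{Tradeoffs Between Two Mutual Informations}

Without the complexity constraint, the RDC function is an indirect form of the rate-distortion-perception function \cite{blau,zhang}. The pair $I(X;U)$, $I(U;\hat S)$ also describes lossy coding with limited common randomness when the reconstruction must be i.i.d.\ \cite{saldi,wagner}. There the tradeoff is of first order, and scalar quantizers can outperform Gaussian test channels \cite{xie}. When only marginal distributions are constrained, common randomness is not needed to first order \cite{chen}. We work in this marginal setting.

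\subsection{Redundancy of Lossy Codes}

The $\frac12\log n$ redundancy of lossy codes is classical \cite{wyner,zyw}, and it has a counterpart in exact channel simulation \cite{sriramu,flamich}. The sharpest results we know are the non-asymptotic upper bound of Li \cite{li} and the characterization for general alphabets by Fan \cite{fan}.

The converses in \cite{flamich,fan} bound the functional information of the channel from the source to the reconstruction. This quantity exceeds the Shannon limit by about $\frac12\log n$ even for a non-singular memoryless test channel. For that channel and $U=X^n$, the rate $I(U;\hat S^n)$ has no redundancy at all. A converse for the RDC function therefore needs a different argument, one that uses what the encoder discards.

\subsection{Weak-Type Inequalities}

Ouyang, Spector and Stockdale \cite{oss} used an obstacle problem to prove a dimension-free weak-type bound for Riesz transforms. Chen, Chewi, Lu and Zhang \cite{cclz} adapted the method to the Hessian in Gauss space, and we use their inequality for the Gaussian source. For finite alphabets we prove a substitute directly.

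\section{System Model and Problem Formulation}

\subsection{System Model}

Let $(S_i,X_i)$, $1\le i\le n$, be i.i.d.\ copies of a semantic source $S$ and its observation $X\sim P$. Bold letters denote blocks of length $n$. A \emph{code} is a pair of stochastic maps that form a Markov chain $\bS\to\bX\to U\to\hS$. The representation $U$ may take values in any standard Borel space. The \emph{letter law} of the code is
\begin{equation}
\pi=\frac1n\sum_{i=1}^n p_{X_i\hat S_i}.
\end{equation}
Together with $p_{S|X}$, it determines the law of a triple $(S,X,\hat S)$. We write $I(\pi)$ for $I(X;\hat S)$ under this law.

\subsection{Problem Formulation}

Let $\Pi$ be the set of laws of $(X,\hat S)$, with first marginal $P$, whose expected distortion is at most $\cd$ and whose semantic distance is at most $\cp$. The RDC function at blocklength $n$ is
\begin{subequations}\label{eq:problem}
\begin{align}
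R_n(\cc)=\inf\ &\tfrac1n I(U;\hS) &&\text{(Rate)}\\
\text{s.t.}\ \ &\pi\in\Pi &&\text{(Fidelity)}\\
&\tfrac1n I(\bX;U)\le\cc &&\text{(Complexity)}.
\end{align}
\end{subequations}
For $n=1$ this is the problem posed in \cite{chai}.

\noindent{\bf Rate term:} The Shannon limit is $R=\inf_{\pi\in\Pi}I(\pi)$. Data processing, independence of the source symbols and convexity give
\begin{equation}\label{eq:basic}
\min\{I(\bX;U),I(U;\hS)\}\ge nI(\pi)\ge nR.
\end{equation}
We call $n(R_n(\cc)-R)$ the \emph{redundancy}.

\noindent{\bf Fidelity term:} For distortion, this is the usual average constraint. For semantic distance, it is a constraint on marginals. Our lower bounds also hold under any stronger requirement, such as a Wasserstein constraint on the whole block. Our upper bounds are only for \eqref{eq:problem}.

\noindent{\bf Complexity term:} By \eqref{eq:basic}, no code is feasible when $\cc<R$. We assume $\cc\ge R+(\log n)/n$, which for large $n$ leaves room for a quantizer.

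\section{Block RDC for Gaussian and Discrete Semantic Sources}

\subsection{Gaussian Semantic Source}

Let $S$ and $X$ be jointly Gaussian with zero means, unit variances and correlation $\gamma\in(0,1]$. The distortion is the squared error, and the semantic distance is the squared Wasserstein distance $W_2^2(p_S,p_{\hat S})$. Let $\rho_0$ be the least $\rho\in[0,1]$ for which some $\sigma\ge0$ satisfies
\begin{equation}\label{eq:rho}
1+\sigma^2-2\gamma\rho\sigma\le\cd,\qquad(1-\sigma)^2\le\cp.
\end{equation}
We assume that $\rho_0$ exists and that $0<\rho_0<1$. Then $R=-\frac12\log(1-\rho_0^2)$ is positive and finite (cf.\ \cite{zhang} and Appendix~\ref{app:gauss}).

\begin{theorem}\label{th:gauss}
Suppose $0<\rho_0<1$. There are $C$ and $n_0$, depending only on $(\gamma,\cd,\cp)$, such that for all $n\ge n_0$ and $\cc\ge R+(\log n)/n$,
\begin{align}
nR_n(\cc)&\ge nR+\big[\tfrac12\log n-2\cc\big]_+-C,\label{eq:glow}\\
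nR_n(\cc)&\le nR+\big[\tfrac12\log n-\cc\big]_++C.\label{eq:gup}
\end{align}
In particular, for every fixed $\cc>R$,
\begin{equation}
nR_n(\cc)=nR+\tfrac12\log n+O(1).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

A memoryless jointly Gaussian code, of the kind studied in \cite{chai}, needs the rate $-\frac12\log\big(1-\rho_0^2/(1-e^{-2\cc})\big)$ per symbol. Within that family, doubling $\cc$ saves a number of nats proportional to $n$. Among all codes, Theorem~\ref{th:gauss} shows that it saves a bounded number.

The theorem also prices larger savings. Saving $b\le\frac12\log n$ nats relative to a quantizer, up to an additive constant, requires total complexity at least $nb/2-O(n)$, and $nb+O(n)$ suffices. The least total complexity that makes the redundancy bounded is therefore of order $n\log n$.

\subsection{Discrete Semantic Source}

Now let $X$ and $\hat S$ take values in finite sets $\cX$ and $\cY$, with $|\cX|\ge2$. The fidelity criteria are arbitrary, provided that $\Pi$ is closed and nonempty. It need not be convex.

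\begin{definition}
A law $\pi$ on $\cX\times\cY$ is \emph{regular} if all its entries are positive, the posteriors $\pi_{X|\hat S=b}$, $b\in\cY$, are linearly independent, and the laws $\pi_{\hat S|X=a}$, $a\in\cX$, are distinct.
\end{definition}

For binary $\cX$ and $\cY$, every positive law that is not a product is regular. Another example is the optimal law for Hamming distortion alone, when $S=X$ and $0<\cd<(|\cX|-1)\min_aP(a)$.

\begin{theorem}\label{th:disc}
Suppose every minimizer of $I(\pi)$ over $\Pi$ is regular. There are $C$ and $n_0$ such that for all $n\ge n_0$ and $R+(\log n)/n\le\cc\le H(X)$,
\begin{equation}\label{eq:disc}
\left|\,nR_n(\cc)-nR-\frac{H(X)-\cc}{H(X)-R}\cdot\frac{\log n}2\right|\le C.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:disc}.
\end{IEEEproof}

Thus, up to a bounded error in the rate, each nat saved costs $2n(H(X)-R)/\log n$ nats of complexity across the whole range. Some regularity is necessary. For instance, if two source letters have the same conditional law of $\hat S$, then the encoder can merge them at no cost in rate.

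The theorem covers the binary model of \cite{chai}. Write $H_b$ for the binary entropy function and $s*t=s(1-t)+t(1-s)$.

\begin{corollary}\label{cor:bin}
Let $(S,X)$ be doubly symmetric binary with crossover probability $q_{SX}\in(0,\frac12)$, and let $\hat S$ be binary. Let the only fidelity constraint be $\E\,d_{\rm KL}(p_{S|X}\Vert p_{S|\hat S})\le\cp$, where $\cp=H_b(q_{SX}*D)-H_b(q_{SX})$ and $D\in(0,\frac12)$. Then $R=\log2-H_b(D)$, and for $R<\cc\le\log2$,
\begin{equation}
nR_n(\cc)=nR+\frac{\log2-\cc}{2H_b(D)}\log n+O(1).
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:disc}.
\end{IEEEproof}

The code that attains \eqref{eq:disc} tosses one coin per block. It then either quantizes the block or keeps all of it. The converse says that no intermediate representation improves on this by more than a constant. Such a code uses the fact that $I(\bX;U)$ is an average. Under a hard limit on the representation, the logarithmic saving disappears.

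\begin{theorem}\label{th:size}
Under the assumption of Theorem~\ref{th:disc}, fix $\cc<H(X)$. There is a constant $C$, depending on $\cc$, such that every code with $\pi\in\Pi$ in which $U$ takes at most $e^{n\cc}$ values satisfies
\begin{equation}
I(U;\hS)\ge nR+\tfrac12\log n-C.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:disc}.
\end{IEEEproof}

\section{A Maximal-Function Approach to the Converse}\label{sec:method}

All the lower bounds start from one lemma. Let $\bX\to U\to\bY$ be a Markov chain with $\bX\sim P^n$ and $I(U;\bY)<\infty$, and let $\nu$ be the law of $\bY$. For each $y$, let $w_y>0$ be a probability density with respect to $P^n$, and suppose that $\log w_{\bY}(\bX)$ is integrable. In the applications $w_y$ is a memoryless backward test channel. Define
\begin{align}
r&=I(U;\bY)-\E\log w_{\bY}(\bX),\\
F_B(x)&=\int_Bw_y(x)\,\nu(dy).
\end{align}
We write $F$ for $F_B$ when $B$ is the whole space, so that $\E F(\bX)=1$. Finally, draw $\bX'$ from $p_{\bX|U}$, independently of $(\bX,\bY)$ given $U$.

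If the encoder discards much information, then $\bX'$ is far from $\bX$. The decoder cannot tell the two apart, so $\bY$ must explain $\bX'$ almost as well as it explains $\bX$. We will show that such reconstructions have weight $F_B(\bX)$ of order at most $n^{-1/2}$ for typical $\bX$, whatever $\nu$ is. The lemma converts this small weight into redundancy.

\begin{lemma}\label{lem:main}
(i) For every measurable $f\ge0$,
\begin{equation}
\E f(\bX,\bY)\le r+\log\iint e^{f(x,y)}w_y(x)\,dP^n\,d\nu.
\end{equation}
In particular, $r\ge0$.

(ii) Let $s$ and $g$ be functions of $(x,x')$ with $0\le g\le\epsilon s$, where $\epsilon>0$. Put
\begin{equation}\label{eq:B}
B(x,x')=\{y:\ w_y(x')\ge e^{-s(x,x')}w_y(x)\}.
\end{equation}
Suppose that $e^{g(x,x')}F_{B(x,x')}(x)\le M(x)$ for all $x,x'$, and that $P^n(M>t)\le A/t$ for all $t>0$, with $A\ge1$. Then
\begin{equation}
\E g(\bX,\bX')\le r+\epsilon(2r+4)+\log(2eA).
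\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\imath(u;y)$ be the information density of $(U,\bY)$, and put $Z=\log w_{\bY}(\bX)-\imath(U;\bY)$. Then $\E Z=-r$. Given $(U,\bX,\bX')$, the law of $\bY$ is $e^{\imath(U;y)}\nu(dy)$. Hence for every $\psi>0$, Jensen's inequality gives
\begin{align}
&\E\log\psi(\bX,\bX',\bY)-r\le\log\E\big[e^Z\psi\big]\nonumber\\
&\qquad\le\log\E\int\psi(\bX,\bX',y)\,w_y(\bX)\,\nu(dy).\label{eq:com}
\end{align}
Taking $\psi=e^f$ proves (i).

For (ii), take $\psi=e^{g(x,x')}/\max\{1,M(x)\}$ if $y\in B(x,x')$, and $\psi=1$ otherwise. The right side of \eqref{eq:com} is then at most $\log2$. The tail bound gives $\E\log_+M\le1+\log A$. With $B=B(\bX,\bX')$, we obtain
\[
\E\big[g\,1\{\bY\in B\}\big]\le r+\log(2eA).
\]
Next, $\E[Z]_+\le\E e^Z\le1$, so $\E|Z|\le r+2$. The variable $Z'$, defined with $\bX'$ in place of $\bX$, has the same law as $Z$. On $\{\bY\notin B\}$ we have $g\le\epsilon s\le\epsilon|Z-Z'|$. Hence $\E[g\,1\{\bY\notin B\}]\le\epsilon(2r+4)$.
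\end{IEEEproof}

The matching upper bounds use \emph{mixing} of whole blocks, a device that also appears in \cite{fan}. Given two codes, use the first with probability $\alpha$ and the second otherwise, and include the choice $T$ in $U$. The letter law and the complexity are the weighted averages of those of the two codes. Since $I(T;\hS)\le\log2$, the total rate is at most the weighted average plus $\log2$.

\section{Conclusion}

We have studied the RDC function of block codes under single-letter fidelity constraints. For regular finite-alphabet problems, the redundancy is linear in the complexity budget on the scale of $\log n$. For the Gaussian source, it is $\frac12\log n+O(1)$ at every fixed budget above the Shannon limit. In both cases complexity buys only a logarithmic amount of rate. Two questions remain open. One is the exact coefficient of $\cc$ in Theorem~\ref{th:gauss}, which our bounds place between $1$ and $2$. The other is the tradeoff for finite-alphabet problems that are not regular.

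\appendices

\section{Proof of Theorem \ref{th:gauss}}\label{app:gauss}

Here $P^n$ is the standard Gaussian measure, $L^p$ norms are taken under $P^n$, and $L=\Delta-x\cdot\nabla$. The next lemma is, up to the constant, a case of \cite[Theorem~3.3]{cclz}. We recall the obstacle argument of \cite{oss,cclz} for completeness.

\begin{lemma}\label{lem:weak}
For every Schwartz function $f$ and every $t>0$,
\[
P^n\big(\Vert\nabla^2f\Vert_{\rm HS}>t\big)\le2\Vert Lf\Vert_1/t.
\]
\end{lemma}
\begin{IEEEproof}
Let $\omega=-Lf$, which has mean zero. By the Poincar\'e inequality, the convex functional $\int(\frac12|\nabla v|^2+t|v|-\omega v)\,dP^n$ is coercive on $W^{1,2}(P^n)$. A minimizer $v$ satisfies $-Lv=\omega-\zeta$, where $|\zeta|\le t$ and $\zeta=t\,{\rm sgn}\,v$ on $\Omega=\{v\ne0\}$. In particular, $v\in W^{2,2}(P^n)$.

Test this equation against $\max\{-1,\min\{1,v/\delta\}\}$ and let $\delta\downarrow0$. This gives $tP^n(\Omega)=\int_\Omega|\zeta|\le\int_\Omega|\omega|$. Almost everywhere off $\Omega$, both $\nabla v$ and $\nabla^2v$ vanish, so $\zeta=\omega$ there. Thus $\Vert\zeta\Vert_1\le\Vert\omega\Vert_1$.

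Since $-L(f-v)=\zeta$, the Hermite expansion gives $\Vert\nabla^2(f-v)\Vert_2^2\le\Vert\zeta\Vert_2^2\le t\Vert\omega\Vert_1$. Apply Chebyshev's inequality off $\Omega$ and add $P^n(\Omega)$.
\end{IEEEproof}

\subsection{Converse}

Take a feasible code of finite rate. Define $\sigma$ and $\rho$ by $n\sigma^2=\E|\hS|^2$ and $n\rho\sigma=\E\langle\bX,\hS\rangle$, with $\rho=0$ if $\sigma=0$. The distortion equals $1+\sigma^2-2\gamma\rho\sigma$, and the semantic distance is at least $(1-\sigma)^2$. So \eqref{eq:rho} holds for $([\rho]_+,\sigma)$, and therefore $\rho\ge\rho_0$.

Put $\bY=(\rho/\sigma)\hS$, $D=1-\rho_0^2$ and $\kappa=1/D-1>0$. Then $\E|\bX-\bY|^2\le nD$ and $\E|\bY|^2\le n$. Let $w_y$ be the density of $\mathcal N(y,DI)$ with respect to $P^n$. Then $\E\log w_{\bY}(\bX)\ge-\frac n2\log D=nR$, so
\[
0\le r\le I(U;\hS)-nR.
\]
We may assume $r\le\log n$, since otherwise \eqref{eq:glow} holds for this code.

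\emph{Step 1: the maximal function.} Let $z_y(x)=\nabla\log w_y(x)=y/D-\kappa x$. Then $\nabla^2w_y=(z_yz_y^{\top}-\kappa I)w_y$. Writing $x=y+\sqrt D\,\xi$, we find
\[
\frac{Lw_y}{w_y}=\kappa(|\xi|^2-n)-\frac{\langle y,\xi\rangle}{\sqrt D}.
\]
Under $w_y\,dP^n$ the vector $\xi$ is standard Gaussian. Hence
\begin{equation}\label{eq:Lgauss}
\int\Vert Lw_y\Vert_1\,\nu(dy)\le\sqrt{2\kappa^2n+n/D}.
\end{equation}
Define
\[
M(x)=F(x)+\frac{16}{\kappa^2\sqrt n}\sup_{|v|=1}\int\langle z_y(x),v\rangle^2w_y(x)\,\nu(dy).
\]
If $\nu$ is restricted to a ball, then $F$ is a Schwartz function and the integral equals $v^{\top}\nabla^2F\,v+\kappa F$. Lemma~\ref{lem:weak}, \eqref{eq:Lgauss} and Markov's inequality give $P^n(M>t)\le C/t$, uniformly in the ball. By monotone convergence, the same bound holds for $\nu$ itself.

\emph{Step 2: applying Lemma~\ref{lem:main}.} Put $k=|x-x'|^2$ and
\[
s=\frac{\kappa k}4,\qquad g=\log_+\frac k{\sqrt n},\qquad\epsilon=\frac4{\kappa\sqrt n}.
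\]
Then $g\le\epsilon s$. We have
\[
\log\frac{w_y(x')}{w_y(x)}=\langle z_y(x),x'-x\rangle-\frac{\kappa k}2.
\]
So for $k>0$, every $y\in B(x,x')$ satisfies $\langle z_y(x),v\rangle\ge\kappa\sqrt k/4$, where $v=(x'-x)/\sqrt k$. It follows that $e^gF_B\le F+kF_B/\sqrt n\le M$. With $K=|\bX-\bX'|^2$, Lemma~\ref{lem:main}(ii) yields
\begin{align}
r&\ge\E\log_+(K/\sqrt n)-C\nonumber\\
&\ge\E\log(1+K)-\tfrac12\log n-C.\label{eq:gK}
\end{align}

\emph{Step 3: the complexity constraint.} Conditioning on $(U,\bX')$ gives
\[
h(\bX-\bX')\ge h(\bX|U)\ge\tfrac n2\log(2\pi e)-n\cc.
\]
For an upper bound, use the cross entropy with the Cauchy density $\Gamma(\frac{n+1}2)\big(\pi(1+|z|^2)\big)^{-(n+1)/2}$. By Stirling's formula,
\[
h(\bX-\bX')\le\frac n2\log\frac{2\pi e}n+\frac{n+1}2\,\E\log(1+K)+C.
\]
Hence $\E\log(1+K)\ge\log n-2\cc-C$. Together with \eqref{eq:gK} and $r\ge0$, this proves \eqref{eq:glow}.

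\subsection{Achievability}

Let $(\rho_0,\sigma_0)$ satisfy \eqref{eq:rho}. A code meets both fidelity constraints if its letter law satisfies
\begin{equation}\label{eq:target}
\hat S\sim\mathcal N(0,\sigma_0^2),\qquad\E[X\hat S]\ge\rho_0\sigma_0.
\end{equation}
These conditions are preserved by mixing. We construct two such codes for large $n$.

\emph{Step 1: a spherical code.} We use a random spherical code, as in \cite{wyner}, and then correct its marginal. Let $t_0=\rho_0+3/n$ and
\[
N=\big\lceil(4/\rho_0)\sqrt{2\pi n}\,(1-t_0^2)^{-(n-1)/2}\big\rceil.
\]
Then $\log N\le nR+\frac12\log n+C$. Draw $v_1,\dots,v_N$ independently and uniformly from the unit sphere. Let $J$ maximize $\langle\bX,v_j\rangle$, and put $\Lambda=\langle\bX/|\bX|,v_J\rangle$.

For $t\in[0,1]$, the measure $\mu(t)$ of the cap $\{v:\langle v,e_1\rangle\ge t\}$ obeys the standard bounds
\[
(1-t^2)^{(n-1)/2}/\sqrt{2\pi n}\le\mu(t)\le e^{-nt^2/2}.
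\]
So for $\rho_0/2\le t\le t_0$,
\[
\Pr(\Lambda<t)\le\frac1{N\mu(t)}\le\frac{\rho_0}4e^{-(n-1)\rho_0(t_0-t)/2}.
\]
Integration gives $\E[t_0-\Lambda]_+\le1/n$, and so $\E\Lambda\ge\rho_0+2/n$.

Let $\bY=\chi v_J$, where the decoder draws $\chi$ independently with the law of $|\bX|$. Averaged over the codebook, $\bY$ is standard Gaussian. Since $(\E\chi)^2\ge n-1$,
\begin{equation}\label{eq:corr}
\E\langle\bX,\bY\rangle=(\E\chi)^2\,\E\Lambda\ge n\rho_0+\tfrac12.
\end{equation}

\emph{Step 2: correcting the marginal.} Given the codebook, let $p_j=\Pr(J=j)$, and let $\Psi$ be the average distribution function of the coordinates of $\bY$. It is almost surely continuous, and its mean is the standard normal distribution function $\Phi$.

The sum $\sum_jp_j^2$ is the probability that two independent source blocks select the same index. Hence
\[
\E\sum_jp_j^2\le\Pr(\Lambda<\rho_0/2)+\mu(\rho_0/2)\le e^{-cn}.
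\]
Resampling $v_j$ changes $\Psi(t)$ by at most the sum of the old and new values of $p_j$. The Efron--Stein inequality gives ${\rm Var}\,\Psi(t)\le2e^{-cn}$. Also $\E|\Psi(t)-\Phi(t)|\le2\Phi(-|t|)$. Apply $(a-b)^2\le2\big|a|a|-b|b|\big|$ to the quantile coupling. This yields
\[
\E W_2^2(\Psi,\Phi)\le4\int|t|\,\E|\Psi(t)-\Phi(t)|\,dt\le Ce^{-cn}.
\]

Set $U=J$ and $\hat S_i=\sigma_0\Phi^{-1}(\Psi(Y_i))$. The letter marginal is now exactly $\mathcal N(0,\sigma_0^2)$. By Cauchy--Schwarz, replacing $\bY$ by $\hS/\sigma_0$ changes the left side of \eqref{eq:corr} by $o(1)$. Hence some codebook satisfies \eqref{eq:target}. Its total rate and total complexity are both at most $\log N$.

\emph{Step 3: mixing.} For the second code, let $U=\bX+\mathcal N(0,I/(n-1))$. Its total complexity is $\frac n2\log n$. Generate $\hat S_i\sim\mathcal N(0,\sigma_0^2)$ from $U_i$ through a Gaussian channel with correlation $\rho_0/\sqrt{1-1/n}$. This code satisfies \eqref{eq:target} and has total rate $nR+O(1)$. It proves \eqref{eq:gup} for $\cc\ge\frac12\log n$.

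For smaller $\cc$, put $c_n=(\log N)/n\le\cc$, and use the spherical code with probability
\[
\alpha=\frac{\frac12\log n-\cc}{\frac12\log n-c_n}.
\]
The mixture has total complexity at most $n\cc$. Its redundancy is at most $\frac\alpha2\log n+C=\frac12\log n-\cc+\alpha c_n+C$. Since $c_n$ is bounded, \eqref{eq:gup} follows. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{th:disc} and \ref{th:size} and Corollary \ref{cor:bin}}\label{app:disc}

The converse follows from an inequality that does not involve the fidelity criteria.

\begin{proposition}\label{prop:disc}
Let $\mathcal K$ be a compact set of regular laws with first marginal $P$. There is a constant $C$ such that every code with $n\ge2$ and letter law $\pi\in\mathcal K$ satisfies
\begin{equation}\label{eq:prop}
I(U;\hS)\ge nI(\pi)+\frac{H(\bX|U)}{nH_0}\cdot\frac{\log n}2-C,
\end{equation}
where $H_0=H(X)-I(\pi)$.
\end{proposition}

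\subsection{Proof of Proposition \ref{prop:disc}}

Put $\bY=\hS$, and let $q$ be the second marginal of $\pi$. Define
\[
w(a,b)=\frac{\pi(a,b)}{P(a)q(b)},\qquad w_y(x)=\prod_iw(x_i,y_i).
\]
The forward and backward channels are $V_a(b)=q(b)w(a,b)$ and $W_b(a)=P(a)w(a,b)$. Since $\pi$ is the letter law, $r=I(U;\bY)-nI(\pi)$. The middle term of \eqref{eq:prop} is at most $C\log n$, so we may assume $r\le C\log n$. Let
\[
c_0=\tfrac13\min_{a\ne a'}d_{\rm KL}(V_a\Vert V_{a'})>0.
\]
All constants below depend only on the alphabets and on lower bounds for $c_0$, the entries of $\pi$, and the least singular value of the matrix $w$, which has full column rank. They are therefore uniform on $\mathcal K$.

Let $k(x,x')$ be the Hamming distance, and define $B(x,x')$ by \eqref{eq:B} with $s=c_0k$. For $0<m\le n$, let $G_m$ be the pointwise maximum of the functions
\begin{equation}\label{eq:f}
f(x)=F_{B(u,v)}(x)\,e^{-k(x,u)/\sqrt n}
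\end{equation}
over all $u,v\in\cX^n$ with $k(u,v)\ge m$. Then $G_m\le F$. Also $G_m(x)\ge F_{B(x,x')}(x)$ whenever $k(x,x')\ge m$. Steps 1--3 prove the maximal inequality
\begin{equation}\label{eq:max}
P^n(G_m>t)\le\frac{C\sqrt n}{mt},\qquad t>0.
\end{equation}
For bounded $m$ it follows from Markov's inequality, so assume that $m$ exceeds a large constant.

\emph{Step 1: each $f$ is almost harmonic.} Let $x^{i,a}$ denote $x$ with its $i$th letter replaced by $a$. Define
\[
Lf(x)=\sum_{i,a}P(a)\big[f(x^{i,a})-f(x)\big].
\]
Every function of the form $Lf$ has mean zero under $P^n$. Since $\sum_aP(a)w(a,b)=1$,
\[
Lw_y(x)=w_y(x)\sum_i\Big(\frac1{w(x_i,y_i)}-1\Big).
\]
Under $w_y\,dP^n$ the summands are independent, bounded and centered. So $\E|Lw_y(\bX)|\le C\sqrt n$ for every $y$.

Take a nonzero $f$ as in \eqref{eq:f}, with $B=B(u,v)$, and fix $x$. Put
\[
\xi_{i,a}=\frac{F_B(x^{i,a})}{F_B(x)}-1,\qquad\delta_{i,a}=\frac{f(x^{i,a})}{f(x)}-1.
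\]
These numbers are bounded, and $|\delta_{i,a}-\xi_{i,a}|\le C/\sqrt n$. Hence
\begin{equation}\label{eq:drift}
|Lf|\le\Lambda:=\int|Lw_y|\,\nu(dy)+C\sqrt n\,F.
\end{equation}
The function $\Lambda$ does not depend on $(u,v)$, and $\E\Lambda(\bX)\le C\sqrt n$.

\emph{Step 2: each $f$ has a large gradient near $u$.} Let $Q$ be the law on $B$ proportional to $w_y(x)\nu(y)$, with marginals $Q_i$. Let $J=\{i:u_i\ne v_i\}$ and $\psi_i(b)=\log\big(w(v_i,b)/w(u_i,b)\big)$. Let $C_1$ be a constant that bounds all $|\psi_i|$, and put $\eta=c_0/(2C_1)$.

The definition of $B$ gives $\sum_{i\in J}\E_{Q_i}\psi_i\ge-c_0|J|$. On the other hand, $\E_{V_{u_i}}\psi_i=-d_{\rm KL}(V_{u_i}\Vert V_{v_i})\le-3c_0$ for $i\in J$. Therefore
\[
\sum_{i\in J}\Vert Q_i-V_{u_i}\Vert_1\ge4\eta|J|.
\]
Suppose $k(x,u)\le\eta m$. Replacing $u_i$ by $x_i$ lowers this sum by at most $2\eta m\le2\eta|J|$. By Cauchy--Schwarz, $\sum_i\Vert Q_i-V_{x_i}\Vert_1^2\ge4\eta^2m$.

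Since $\sum_bq(b)w(a,b)=1$, we have
\[
\xi_{i,a}=\sum_bw(a,b)\,\frac{Q_i(b)-V_{x_i}(b)}{w(x_i,b)}.
\]
As $w$ has full column rank, $\sum_aP(a)\xi_{i,a}^2\ge c\Vert Q_i-V_{x_i}\Vert_1^2$. Also $\delta_{i,a}^2\ge\frac12\xi_{i,a}^2-C/n$. Because $m$ is large, we conclude that
\begin{equation}\label{eq:grad}
\sum_{i,a}P(a)\delta_{i,a}^2\ge cm\qquad\text{if }k(x,u)\le\eta m.
\end{equation}

\emph{Step 3: the maximal inequality.} Let $\varphi(z)=z-t\log(1+z/t)$ for $z\ge0$. Then $0\le\varphi'\le1$ and $\varphi''(z)=t/(t+z)^2$. For $-1\le\delta\le C$, Taylor's theorem gives
\[
\varphi(z(1+\delta))-\varphi(z)\ge\varphi'(z)z\delta+ct\delta^2\,1\{z>t\}.
\]
For each $x$, choose $(u,v)$ whose function $f$ attains $G_m(x)$. Let $\mathcal E$ be the set of $x$ with $G_m(x)>t$ and $k(x,u)\le\eta m$. We have $G_m\ge f$, with equality at $x$. So \eqref{eq:drift} and \eqref{eq:grad} give
\[
L(\varphi\circ G_m)(x)\ge L(\varphi\circ f)(x)\ge-\Lambda(x)+ctm\,1_{\mathcal E}(x).
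\]
The left side has mean zero. Hence $P^n(\mathcal E)\le C\sqrt n/(mt)$.

If $G_m(x)>t$ and $x\notin\mathcal E$, then $F(x)>te^{\eta m/\sqrt n}$. By Markov's inequality, this event has probability at most $\sqrt n/(\eta mt)$. This proves \eqref{eq:max}.

\emph{Step 4: applying Lemma~\ref{lem:main}.} Take $g=\log_+\big(\sqrt n\,(k/n)^2\big)$. Then $g\le k/\sqrt n=\epsilon s$ with $\epsilon=1/(c_0\sqrt n)$. Let
\[
M=\max\Big\{F,\ \max_{j\ge0}\sqrt n\,4^{-j}G_{n2^{-j-1}}\Big\}.
\]
Considering the ranges $2^{-j-1}<k/n\le2^{-j}$ shows that $e^gF_{B(x,x')}(x)\le M(x)$. Summing \eqref{eq:max} over $j$ gives $P^n(M>t)\le C/t$. With $K=k(\bX,\bX')$, Lemma~\ref{lem:main}(ii) yields
\begin{equation}\label{eq:dK}
r\ge\E\log_+\big(\sqrt n\,(K/n)^2\big)-C.
\end{equation}

\emph{Step 5: concentration.} Let $\ell=-\sum_i\log W_{Y_i}(X_i)$. The $W_b$ are linearly independent, so there is a bounded $\tau:\cX\to\mathbb R$ with $\sum_aW_b(a)\tau(a)=H(W_b)$ for all $b$. Averaging over $q$ gives $\E\tau(X)=H_0$.

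Under $w_y\,dP^n$, the quantity $\ell-\sum_i\tau(x_i)$ is a sum of independent, bounded, centered terms. Apply Lemma~\ref{lem:main}(i) to its absolute value divided by $\sqrt n$, and use Hoeffding's lemma. This gives $\E|\ell-\sum_i\tau(X_i)|\le\sqrt n\,(r+C)$. The $X_i$ are i.i.d., so
\begin{equation}\label{eq:conc}
\E|\ell-nH_0|\le C\sqrt n\log n.
\end{equation}

\emph{Step 6: the discarded information.} A Hamming sphere of radius $k$ has $N_k\le e^{C_2\sqrt{nk}}$ points. By conditional independence, $H(\bX|U)\le H(\bX|\bX',\bY)$. Bound the latter by the cross entropy with the conditional law
\[
\frac12\prod_iW_{y_i}(x_i)+\frac1{2(n+1)N_{k(x,x')}}.
\]
Put $\beta=\min\{1,C_2\sqrt{K/n}/H_0\}$. By \eqref{eq:conc},
\begin{align}
H(\bX|U)&\le\E\min\{\ell,C_2\sqrt{nK}\}+\log(2n+2)\nonumber\\
&\le nH_0\,\E\beta+C\sqrt n\log n.\label{eq:beta}
\end{align}
We have $K/n\ge(H_0\beta/C_2)^2$, and $[z]_+\ge\beta z$ for all $z$. Hence
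\[
\log_+\big(\sqrt n\,(K/n)^2\big)\ge\tfrac\beta2\log n+4\beta\log\beta-C.
\]
The term $\beta\log\beta$ is bounded. Combining this with \eqref{eq:dK} and \eqref{eq:beta} proves \eqref{eq:prop}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:disc}}

Regularity is an open condition and $\Pi$ is compact. So for some $\delta_0>0$, the compact set $\mathcal K=\{\pi\in\Pi:I(\pi)\le R+\delta_0\}$ consists of regular laws. If a feasible code has $\pi\notin\mathcal K$, its redundancy exceeds $n\delta_0$ by \eqref{eq:basic}. Otherwise, apply Proposition~\ref{prop:disc} with $I(\pi)\ge R$, $H_0\le H(X)-R$ and $H(\bX|U)\ge n(H(X)-\cc)$. This proves the lower bound.

For the upper bound, let $\pi$ be a minimizer and let $(\bX,\bY)\sim\pi^{\otimes n}$. By \cite[Corollary~9]{li}, we can write $\bY$ as a function of $(\bX,\Theta)$, where $\Theta$ is independent of $\bX$ and
\[
H(\bY|\Theta)\le nR+\tfrac12\log n+C.
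\]
Each value of $\Theta$ defines a map $\cX^n\to\cY^n$, which has a letter law and an output entropy. As in \cite{lieg}, Carath\'eodory's theorem gives a mixture of at most $|\cX||\cY|+2$ of these maps with the same averages. Let $U=\hS$ be the output of this mixture. Its letter law is $\pi$. Its total rate and total complexity are at most $H(U)\le nc_n$, where $c_n=R+(\frac12\log n+C)/n$.

The second code takes $U=\bX$ and applies $\pi_{\hat S|X}$ to each symbol. It has letter law $\pi$, total rate $nR$ and total complexity $nH(X)$. For large $n$ we have $c_n\le\cc$. Use the first code with probability
\[
\alpha=\frac{H(X)-\cc}{H(X)-c_n}=\frac{H(X)-\cc}{H(X)-R}+O\Big(\frac{\log n}n\Big).
\]
The mixture is feasible, and its total rate is at most $nR+\frac\alpha2\log n+C$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:size}}

As above, we may assume that $n$ is large, $\pi\in\mathcal K$ and $r\le\log n$, so that \eqref{eq:dK} holds. Let $\delta=(H(X)-\cc)/3$. Choose $\lambda>0$ such that Hamming balls of radius $\lambda n$ have at most $e^{n\delta}$ points. The set $\mathcal A=\{x:P^n(x)\le e^{-n(H(X)-\delta)}\}$ has probability at least $1-e^{-cn}$.

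For every value $u$ of $U$ and every $x'$,
\[
\Pr\big(U=u,\ \bX\in\mathcal A,\ k(\bX,x')\le\lambda n\big)\le e^{-n(H(X)-2\delta)}.
\]
Average over $x'\sim p_{\bX|U=u}$ and sum over the at most $e^{n\cc}$ values of $u$. This gives $\Pr(K\le\lambda n)\le e^{-cn}+e^{-n\delta}$. Now \eqref{eq:dK} yields $r\ge\frac12\log n-C$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:bin}}

The constraint reads $H(S|\hat S)\le H_b(q_{SX}*D)$, so $\Pi$ is closed. By Mrs.\ Gerber's lemma \cite{wz}, the function $\phi(z)=H_b(q_{SX}*H_b^{-1}(z))$ is strictly increasing and convex on $[0,\log2]$. It is analytic in the interior and has $\phi'(0+)=0$, so it is strictly convex.

Since $H(S|\hat S=b)=\phi(H(X|\hat S=b))$, Jensen's inequality shows that every $\pi\in\Pi$ has $H(X|\hat S)\le H_b(D)$. Equality forces every posterior of $X$ to have entropy $H_b(D)$. As $X$ is uniform, the minimizers are exactly the binary symmetric channels with crossover probabilities $D$ and $1-D$. Both are regular, so Theorem~\ref{th:disc} applies. \hfill$\blacksquare$

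\end{document}
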